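# ENTROPIC SEPARATION AND ONE-SIDED STABILITY OF NESTED RISK-AVERSE MULTISTAGE STOCHASTIC PROGRAMS AND THEIR DISTRIBUTIONALLY ROBUST COUNTERPARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage stochastic programs with linear constraints, bounded data and decisions, and relatively complete recourse, whose objective is a composition of law invariant monetary risk measures $\rho_2,\dots,\rho_T$. We first determine all compositions for which a finer filtration never increases the risk. Without convexity, homogeneity or smoothness, this property holds if and only if any two consecutive risk measures are separated, in a sense made precise below, by an entropic risk measure with parameter in $[-\infty,\infty]$. The same condition is necessary and sufficient for the optimal value of every such program to be at most that of any nonanticipative approximation plus a multiple of the uniform approximation error, with no filtration distance. If the separation extends to both ends of the horizon with bounded parameters, the optimal value is also Lipschitz continuous in total variation, with a constant depending only on the parameter bound and the range of the total cost. Finally, for weakly continuous risk measures, the condition characterizes when Wasserstein distributionally robust values converge to the nominal value as the radius vanishes. If these risk measures are also convex, then together with quasi-concavity of $\rho_2$ in the law it characterizes the minimax equality for all weakly compact convex ambiguity sets.

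## 1. Introduction

Multistage stochastic programs model decisions that are revised as random data are revealed, as in hydrothermal scheduling or long-term investment. For computation, the data process is usually replaced by a scenario tree. This changes both the values of the data and the information available at each stage. Stability analysis asks how the optimal value responds.

In the risk-neutral case, Heitsch, Römisch and Strugarek [8] bounded the error by an $L_r$-distance plus a distance between filtrations. Pflug and Pichler [17] combined the two effects in the nested distance, whose topology is studied in [2]. Küchler [15] avoided a filtration distance for nonanticipative approximations under regularity assumptions on the conditional distributions. Jiang and Chen [10] developed his calm modifications with the aim of removing these assumptions.

Jiang, Chen and Hu [11] carried this approach over to sums of lower partial moments (LPM) with fixed targets. They also considered total variation perturbations and a distributionally robust counterpart, and they left open the stability of models built on other multi-period risk measures. The standard alternative is a composition of one-step risk measures [20]. Beiglböck, Pesenti and Sylvestre [3] recently showed that, under relevance and the Fatou property, compositions of law invariant risk measures are exactly the time consistent dynamic risk measures that depend only on the adapted law. For coherent compositions, Pichler and Schlotter [19] proved stability in the nested distance.

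Without assumptions on conditional distributions, only one half of a filtration-free estimate can hold, even for the expectation (Example 1). This half says that the value of the tree problem, increased by the approximation error, is an upper bound for the true value. As we show, its validity is equivalent to *information monotonicity*, the requirement of Pflug and Römisch [18] that more information should never increase risk.

Which time consistent risk measures are information monotone has been understood only in part. Kovacevic and Pflug [12, 13] showed that the two properties are largely in conflict. In [13] they obtained a necessary and sufficient condition for positively homogeneous mappings and settled the case of distortion functionals. For nonhomogeneous mappings they gave a sufficient condition. In decision theory the property is called preference for early resolution of uncertainty. Kreps and Porteus [14] characterized it for expected utilities. Grant, Kajii and Polak [6, 7] expressed it through elementary splittings of lotteries, characterized it for smooth preferences by Gateaux derivatives, and showed that it severely restricts the betweenness and rank-dependent classes. If the risk does not depend on the filtration at all, the theorem of Kupper and Schachermayer [16] leaves only entropic risk measures. To our knowledge, no classification of general law invariant compositions has been available.

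A related issue arises when the law of the data is only partly known. Ordinary Wasserstein balls around sample paths are convenient ambiguity sets, and they have been analyzed for risk-neutral multistage programs in [4]. But arbitrarily small balls contain processes with very different information. With a nested objective, it is therefore unclear whether the robust value converges to the true one, or whether it equals the value under a least favorable law.

This paper makes three contributions, all for bounded data and law invariant one-step risk measures.

Firstly, we classify the information monotone compositions (Theorem 3.1). Let $e_\gamma(X)=\gamma^{-1}\log\mathbb E e^{\gamma X}$, extended by continuity to $\gamma\in[-\infty,\infty]$. A composition is information monotone if and only if, for each $t=2,\dots,T-1$, there is a number $\gamma_t$ such that
$$
\rho_t(X)\le \rho_t\big(e_{\gamma_t}(X\mid\mathcal G)\big),\qquad
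e_{\gamma_t}\big(\rho_{t+1}(X\mid\mathcal G)\big)\le \rho_{t+1}(X)
$$
for all bounded $X$ and all $\sigma$-fields $\mathcal G$. Thus two consecutive stages constrain each other through a single number, and an entropic risk measure always lies between them. The condition is also necessary and sufficient for the one-sided stability estimate.

Secondly, we show that such a chain forces Lipschitz stability in total variation, provided it extends to both ends of the horizon with bounded parameters. For a given range of the total cost, the constant does not depend on $T$ (Theorem 3.2).

Finally, for weakly continuous risk measures we show that the same condition decides the convergence of Wasserstein robust values (Theorem 4.1). In the convex case, combined with one condition on $\rho_2$, it decides the minimax equality (Theorem 4.2).

We use the following notation. The set of laws on $\mathbb R$ with bounded support is $\mathcal M$, and $\mathcal M_0$ consists of those with finite support. We write $\delta_z$ for a point mass, $\nu+c$ for the translate of a law $\nu$, and $\mathcal L(X\mid\mathcal G)$ for a regular conditional law. The Wasserstein distance of order one is $W$, and $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. For a path $\xi$ we put $\xi^t=(\xi_1,\dots,\xi_t)$ and $\|\xi\|=\max_t|\xi_t|$. The essential supremum norm is $\|\cdot\|_\infty$.

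Section 2 introduces the models and basic tools. Section 3 contains the classification and the stability estimates. Section 4 treats the distributionally robust counterpart, and Section 5 concludes.

## 2. Models and preliminaries

### 2.1. Models

Let $T\ge3$. The data process $\boldsymbol\xi$ takes values in $\Xi=\Xi_1\times\dots\times\Xi_T$, where each $\Xi_t\subset\mathbb R^s$ is compact and $\Xi_1$ is a singleton. Put $\Xi^t=\Xi_1\times\dots\times\Xi_t$. The first decision lies in a set $X_1\subset\mathbb R^n$, and the later ones lie in
$$
X_t(x_{t-1},\xi_t)=\{x_t\in\mathbb R^n: A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}\le h_t(\xi_t)\}.
$$
The cost of stage $t$ is $\varphi_t(\langle c_t(\xi_t),x_t\rangle)$. Here $c_t$, $A_{t,1}$ and $h_t$ are affine, and $\varphi_t:\mathbb R\to\mathbb R$ is convex.

**Assumption 2.1.** The set $K_1:=X_1$ is a nonempty polytope. For $t\ge2$, the sets $X_t(x,\xi_t)$ with $x\in K_{t-1}$ and $\xi_t\in\Xi_t$ are nonempty and bounded. Their union is denoted by $K_t$.

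By a *program* we mean any such data, in any dimensions, satisfying Assumption 2.1. A *policy* $x$ consists of Borel maps $x_t:\Xi^t\to\mathbb R^n$ that satisfy the constraints everywhere. Its total cost is
$$
Z_x(\xi)=\sum_{t=1}^T\varphi_t\big(\langle c_t(\xi_t),x_t(\xi^t)\rangle\big).
$$

A *risk measure* is a map $\rho:\mathcal M\to\mathbb R$, also written $\rho(X)$ for a bounded loss $X$, with the following properties.

- It is nondecreasing in the usual stochastic order.
- It satisfies $\rho(X+c)=\rho(X)+c$ and $\rho(0)=0$.
- It is Borel measurable on the laws supported by any fixed compact interval.

These properties imply
$$
|\rho(X)-\rho(Y)|\le\|X-Y\|_\infty, \tag{1}
$$
so that inequalities often extend from $\mathcal M_0$ to $\mathcal M$ by rounding to a grid. The words *convex* and *coherent* refer, as usual, to $\rho$ as a function of the random variable. Concavity and quasi-concavity *in the law* refer to mixtures. None of these properties is assumed unless stated.

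Put $\rho(X\mid\mathcal G)=\rho(\mathcal L(X\mid\mathcal G))$, and fix risk measures $\rho_2,\dots,\rho_T$. For a bounded loss $Z$ and a filtration $\mathbb F=(\mathcal F_t)$, always with $\mathcal F_1$ trivial, define
$$
V_T=Z,\qquad V_{t-1}=\rho_t(V_t\mid\mathcal F_{t-1}),\qquad R(Z;\mathbb F)=V_1. \tag{2}
$$
The functional $R(\cdot\,;\mathbb F)$ is monotone and satisfies (1). If $\boldsymbol\xi$ has law $P$ and natural filtration $\mathbb F$, we write $R^P(Z)=R(Z(\boldsymbol\xi);\mathbb F)$. The risk-averse model is
$$
v(\boldsymbol\xi)=v(P)=\inf_x R^P(Z_x). \tag{3}
$$
For an ambiguity set $\mathcal P$ of laws on $\Xi$, its distributionally robust counterpart is
$$
\hat v(\mathcal P)=\inf_x\sup_{P\in\mathcal P}R^P(Z_x). \tag{4}
$$
For bounded data, the LPM model of [11] is the case of (3) with $\rho_t=\mathbb E$ and $\varphi_t(z)=(z-\eta_t)_+^p$ for $t\ge 2$. We shall also use the *evaluation program*, in which the data are scalar, the constraints force $x_t=1$, and the total cost is $\xi_T$.

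### 2.2. Preliminaries

The next definition follows [15], with the compact set $\Xi$ in place of the support.

**Definition 2.1.** A process $\tilde{\boldsymbol\xi}=f(\boldsymbol\xi)$ is an *approximation* of $\boldsymbol\xi$ if $\tilde{\boldsymbol\xi}_t=f_t(\boldsymbol\xi^t)$ for Borel maps $f_t:\Xi^t\to\Xi_t$.

We recall the calm modification of [10, 15], with its short proof.

**Proposition 1.** *For every program there is a constant $H$ with the following property. For each $f$ as in Definition 2.1 and each policy $\tilde x$, some policy $x$ satisfies*
$$
|Z_x(\xi)-Z_{\tilde x}(f(\xi))|\le H\|\xi-f(\xi)\|\qquad(\xi\in\Xi).
$$

*Proof.* By Hoffman's theorem [9], the nonempty sets $\{y:A_{t,0}y\le h\}$ depend Lipschitz continuously on $h$ in the Hausdorff distance. By induction, each $K_t$ is bounded and $X_t$ is Lipschitz on $K_{t-1}\times\Xi_t$, with some constant $M$. In particular, the Euclidean projection of a point $y$ onto $X_t(x,\xi_t)$ is jointly continuous in $(y,x,\xi_t)$.

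Let $y_t$ be the decision of $\tilde x$ at stage $t$ along the path $f(\xi)$. It is a Borel function of $\xi^t$. Put $x_1=y_1$, and let $x_t$ be the projection of $y_t$ onto $X_t(x_{t-1},\xi_t)$. Then $x$ is a policy and
$$
|x_t-y_t|\le M\big(|x_{t-1}-y_{t-1}|+|\xi_t-f_t(\xi^t)|\big).
$$
The assertion follows because the stage costs are Lipschitz on bounded sets. ∎

**Example 1.** (i) Let $T=3$ and $\rho_2=\rho_3=\mathbb E$. Let $\boldsymbol\xi_2$ be uniform on $\{0,\varepsilon\}$, and let $\boldsymbol\xi_3=\pm1$ have conditional mean $-1/2$ or $1/2$, respectively. Take $x_2\in[-1,1]$, $x_3=x_2$ and the total cost $(\xi_3x_3+1)_+$. Then $v(\boldsymbol\xi)=1/2$, whereas replacing $\boldsymbol\xi_2$ by $0$ gives $v(\tilde{\boldsymbol\xi})=1$.

This is the effect described in [8]. If each problem uses its own filtration, then $v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)$ cannot be bounded by the approximation error times a constant depending only on the program. We therefore pursue only the other half of the two-sided estimate stated in [11, Theorem 3.1].

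(ii) For compositions, that half can fail too. Let every $\rho_t$ be the average value-at-risk with tail mass $\alpha\in(0,1)$. Let $B_2,\dots,B_T$ be independent Bernoulli variables with mean $\alpha$. Put $\boldsymbol\xi_t=\varepsilon B_t$ for $2\le t<T$ and $\boldsymbol\xi_T=B_2\cdots B_T$. The evaluation program has $V_t=B_2\cdots B_t$ and value $1$. Rounding $\boldsymbol\xi_2,\dots,\boldsymbol\xi_{T-1}$ to zero gives the value $\alpha^{T-2}$, however small $\varepsilon$ is.

**Definition 2.2.** The composition (2) is *information monotone* if $R(Z;\mathbb F)\le R(Z;\mathbb G)$ for every bounded $Z$ and all filtrations with $\mathcal G_t\subset\mathcal F_t$ for each $t$.

The entropic risk measures $e_\gamma$ include $e_0=\mathbb E$, $e_\infty=\operatorname{ess\,sup}$ and $e_{-\infty}=\operatorname{ess\,inf}$. They have the tower property. The map $\gamma\mapsto e_\gamma(X)$ is continuous on $[-\infty,\infty]$, and it is strictly increasing unless $X$ is constant. For finite $\gamma$ put
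$$
u_\gamma(z)=\int_0^z e^{\gamma y}\,dy,\qquad\text{so that}\qquad u_\gamma(e_\gamma(X))=\mathbb E u_\gamma(X).
$$

**Definition 2.3.** Let $\gamma\in[-\infty,\infty]$. A risk measure $\rho$ belongs to $\mathcal A_\gamma$ if
$$
e_\gamma\Big(\sum_i p_i\delta_{\rho(\mu_i)}\Big)\le\rho\Big(\sum_i p_i\mu_i\Big) \tag{5}
$$
for all finite mixtures of laws $\mu_i\in\mathcal M_0$. It belongs to $\mathcal B_\gamma$ if, for all such mixtures,
$$
\rho\Big(\sum_i p_i\mu_i\Big)\le\rho\Big(\sum_i p_i\delta_{e_\gamma(\mu_i)}\Big). \tag{6}
$$
The sequence $\rho_2,\dots,\rho_T$ is *entropically separated* if there are $\gamma_2,\dots,\gamma_{T-1}\in[-\infty,\infty]$ with
$$
\rho_t\in\mathcal B_{\gamma_t},\qquad \rho_{t+1}\in\mathcal A_{\gamma_t}\qquad(t=2,\dots,T-1).
$$

For finite $\gamma$, both classes have a familiar meaning. Condition (5) says that $u_\gamma\circ\rho$ is concave in the law. Condition (6) says that $\rho(X)$ does not increase under a mean-preserving spread of $u_\gamma(X)$. The class $\mathcal A_{-\infty}$ consists of the risk measures that are quasi-concave in the law. By the tower property, $e_\gamma\in\mathcal A_\gamma\cap\mathcal B_\gamma$.

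**Lemma 2.4.** *Let $\rho$ be a risk measure.*

(i) *If $\rho\in\mathcal A_\gamma$, then $\rho\ge e_\gamma$. If $\rho\in\mathcal B_\gamma$, then $\rho\le e_\gamma$.*

(ii) *The set $\{\gamma:\rho\in\mathcal A_\gamma\}$ is empty or a closed interval containing $-\infty$. The set $\{\gamma:\rho\in\mathcal B_\gamma\}$ is a closed interval containing $\infty$.*

(iii) *For bounded $X$ and $\sigma$-fields $\mathcal G\subset\mathcal H$, almost surely*
$$
e_\gamma\big(\rho(X\mid\mathcal H)\mid\mathcal G\big)\le\rho(X\mid\mathcal G)\qquad\text{if }\rho\in\mathcal A_\gamma, \tag{7}
$$
$$
\rho(X\mid\mathcal G)\le\rho\big(e_\gamma(X\mid\mathcal H)\mid\mathcal G\big)\qquad\text{if }\rho\in\mathcal B_\gamma. \tag{8}
$$

*Proof.* For (i), take point masses in (5) and a single component in (6), and extend by rounding.

For (ii), the left side of (5) and the right side of (6) are nondecreasing and continuous in $\gamma$, the latter by (1). For $\gamma=\infty$, (6) follows from monotonicity.

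To prove (7), we may assume by (1) that $X$ takes finitely many values. Then $\mathcal L(X\mid\mathcal H)$ is a random point of a finite-dimensional simplex, and its conditional mean given $\mathcal G$ is $\mathcal L(X\mid\mathcal G)$. In finite dimensions, the mean of a bounded random vector with values in a convex set belongs to that set, whether or not the set is closed. Apply this fact conditionally on $\mathcal G$, to the hypograph of $u_\gamma\circ\rho$ if $\gamma$ is finite and to the sets $\{\rho\ge c\}$ if $\gamma=-\infty$. This gives (7). If $\gamma=\infty$, then $\rho=e_\infty$ by (i), and (7) is the tower property.

To prove (8), put $Y=e_\gamma(X\mid\mathcal H)$. Round $X$ down to $X^-$ and $Y$ up to $Y^+$ on a grid of mesh $\varepsilon$. Since $\mathcal K=\mathcal G\vee\sigma(Y^+)$ is contained in $\mathcal H$,
$$
e_\gamma(X^-\mid\mathcal K)\le e_\gamma(X\mid\mathcal K)=e_\gamma(Y\mid\mathcal K)\le Y^+.
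$$
Hence, almost surely, $\mathcal L(X^-\mid\mathcal G)$ is a finite mixture $\sum_y p_y\mu_y$ with $p_y=\mathbb P(Y^+=y\mid\mathcal G)$ and with $e_\gamma(\mu_y)\le y$ whenever $p_y>0$. By (6) and monotonicity, $\rho(X^-\mid\mathcal G)\le\rho(Y^+\mid\mathcal G)$. Now let $\varepsilon\downarrow0$. ∎

## 3. Stability of model (3)

We first consider approximations in the sense of Definition 2.1, and then arbitrary changes of the law.

### 3.1. Stability under nonanticipative approximations

We begin with trees on which two nodes are merged. Fix $t\in\{2,\dots,T-1\}$, laws $\mu_0,\mu_1$ and $m=\sum_{i=1}^k m_i\delta_{z_i}$ in $\mathcal M_0$, and weights $\lambda\in(0,1)$ and $w\in(0,1]$. For $a,a'\in[0,1)$, let $P^{a,a'}$ be the law of the scalar process that vanishes before stage $t$, is constant from stage $t+1$ on, and satisfies
$$
(\boldsymbol\xi_t,\boldsymbol\xi_{t+1})\sim w\lambda\,\delta_a\otimes\mu_0+w(1-\lambda)\,\delta_{a'}\otimes\mu_1+(1-w)\sum_{i=1}^k m_i\delta_{(i,z_i)}.
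$$
As $a$ and $a'$ vary, these laws stay in one compact set $\Xi$. Write $\rho=\rho_t$ and $\sigma=\rho_{t+1}$, and consider the inequality
$$
\rho\Big((1-w)m+w\big[\lambda\delta_{\sigma(\mu_0)}+(1-\lambda)\delta_{\sigma(\mu_1)}\big]\Big)
\le\rho\Big((1-w)m+w\,\delta_{\sigma(\lambda\mu_0+(1-\lambda)\mu_1)}\Big). \tag{9}
$$
For the evaluation program, $v(P^{a,a'})$ equals the left side of (9) if $a\ne a'$ and the right side if $a=a'$.

We shall show that if (9) always holds, then for every real $\gamma$ we have $\sigma\in\mathcal A_\gamma$ or $\rho\in\mathcal B_\gamma$. The first step is that a failure of (5) can be detected at arbitrarily small scales. Since $\sigma$ may be discontinuous along mixtures, we work with its level sets.

**Proposition 2.** *Let $\sigma$ be a risk measure, $\gamma\in\mathbb R$ and $\varepsilon>0$. Suppose that*
$$
\sigma\big(\lambda\mu_0+(1-\lambda)\mu_1\big)\ge e_\gamma\big(\lambda\delta_{a_0}+(1-\lambda)\delta_{a_1}\big) \tag{10}
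$$
*whenever $\mu_0,\mu_1\in\mathcal M_0$, $\lambda\in(0,1)$, $a_i\le\sigma(\mu_i)$ and $|a_0-a_1|\le\varepsilon$. Then $\sigma\in\mathcal A_\gamma$.*

*Proof.* Fix $\mu_0,\mu_1\in\mathcal M_0$ and put $g(s)=u_\gamma\big(\sigma((1-s)\mu_0+s\mu_1)\big)$. We must show that $g(s)\ge(1-s)g(0)+sg(1)$ on $[0,1]$.

By (10) with $a_0=a_1$, the sets
$$
S_y=\{s\in[0,1]:g(s)\ge y\}
$$
are intervals. This settles the case $g(0)=g(1)$. By symmetry, we may now assume $g(0)<g(1)$.

For $y\in I:=[g(0),g(1)]$, the interval $S_y$ contains $1$. Put $h(y)=\inf S_y$, so that $h(g(0))=0$ and $h(g(1))\le1$. Choose $\eta>0$ such that $u_\gamma^{-1}$ varies by at most $\varepsilon$ on subintervals of $I$ of length at most $\eta$. For $y,y'\in I$ with $|y-y'|\le\eta$, inequality (10) gives
$$
\lambda S_y+(1-\lambda)S_{y'}\subset S_{\lambda y+(1-\lambda)y'}.
$$
Thus $h$ is convex on all these overlapping subintervals, and hence on $I$.

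Let $0\le r<s\le1$ and $y=(1-r)g(0)+rg(1)$. Convexity gives $h(y)\le r<s$. Therefore $s\in S_y$, that is, $g(s)\ge y$. Letting $r\uparrow s$ finishes the proof. ∎

Call $\nu\in\mathcal M_0$ *harmless* for $\rho$ if
$$
\rho\big((1-w)m+w(\nu+c)\big)\le\rho\big((1-w)m+w\delta_c\big) \tag{11}
$$
for all $m\in\mathcal M_0$, $w\in(0,1]$ and $c\in\mathbb R$. It suffices to check one value of $c$, since both sides can be translated. The second step builds large harmless laws from small ones by a gambler's ruin argument.

**Proposition 3.** *Let $\rho$ be a risk measure and $\gamma\in\mathbb R$. Suppose that for every $\varepsilon>0$ there is a harmless law $\nu\ne\delta_0$ on $[-\varepsilon,\varepsilon]$ with $e_\gamma(\nu)=0$. Then $\rho\in\mathcal B_\gamma$.*

*Proof.* Let $\nu^*=(1-p)\delta_\alpha+p\delta_\beta$ with $\alpha<0<\beta$ and $e_\gamma(\nu^*)=0$. We first show that $\nu^*$ is harmless.

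Take $\varepsilon<\beta/2$ and a corresponding $\nu$. Let $(S_k)$ be the random walk from $0$ with step law $\nu$, and let $\tau$ be its exit time from $(\alpha-2\varepsilon,\beta-2\varepsilon)$. Then $\tau<\infty$ almost surely. The law of $S_{k\wedge\tau}$ arises from $\delta_0$ by finitely many replacements of an atom $\delta_c$ by $\nu+c$. Repeated use of (11) shows that this law is harmless.

Since $e_\gamma(\nu+c)=c$, the process $u_\gamma(S_{k\wedge\tau})$ is a bounded martingale. With $p'=\mathbb P(S_\tau\ge\beta-2\varepsilon)$ we get
$$
0=\mathbb E u_\gamma(S_\tau)\le(1-p')u_\gamma(\alpha-2\varepsilon)+p'u_\gamma(\beta-\varepsilon)
<(1-p')u_\gamma(\alpha)+p'u_\gamma(\beta).
$$
The last expression is increasing in $p'$ and vanishes at $p$. Hence $p'>p$.

Choose $k$ with $\mathbb P(S_{k\wedge\tau}\ge\beta-2\varepsilon)\ge p$. Since always $S_{k\wedge\tau}\ge\alpha-3\varepsilon$, the law of $S_{k\wedge\tau}+3\varepsilon$ stochastically dominates $\nu^*$. Consequently,
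$$
\rho\big((1-w)m+w\nu^*\big)\le\rho\big((1-w)m+w\mathcal L(S_{k\wedge\tau})\big)+3\varepsilon
\le\rho\big((1-w)m+w\delta_0\big)+3\varepsilon.
$$
As $\varepsilon$ is arbitrary, $\nu^*$ is harmless.

Now consider a mixture $\sum_ip_i\mu_i$ as in (6). Replace two atoms of some $\mu_i$ by a single atom of the same total mass, placed at the $e_\gamma$-value of their normalized law. By what we have proved, this does not decrease the risk of the mixture. It also leaves $e_\gamma(\mu_i)$ unchanged. After finitely many steps each $\mu_i$ has become $\delta_{e_\gamma(\mu_i)}$, which proves (6). ∎

We can now prove the main result.

**Theorem 3.1.** *For arbitrary risk measures $\rho_2,\dots,\rho_T$, the following are equivalent.*

(a) *The sequence is entropically separated.*

(b) *The composition is information monotone.*

(c) *For every program, every process $\boldsymbol\xi$ with values in $\Xi$ and every approximation $\tilde{\boldsymbol\xi}$,*
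$$
v(\boldsymbol\xi)\le v(\tilde{\boldsymbol\xi})+H\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_\infty,
$$
*where $H$ is the constant of Proposition 1.*

(d) *For every program there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that $v(\boldsymbol\xi)\le v(\tilde{\boldsymbol\xi})+\omega(\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_\infty)$ for all such $\boldsymbol\xi$ and $\tilde{\boldsymbol\xi}$.*

(e) *Inequality (9) holds for all $t,\mu_0,\mu_1,m,\lambda$ and $w$.*

*Proof.* (a)⇒(b). Let $\mathcal G_t\subset\mathcal F_t$ for all $t$. Let $V$ and $V'$ be the processes (2) for $\mathbb F$ and $\mathbb G$. We claim that
$$
\rho_t(V_t\mid\mathcal G_{t-1})\le V'_{t-1}\qquad(t=T,\dots,2).
$$
For $t=T$ this is an equality. If it holds for $t+1$, then (7) gives
$$
e_{\gamma_t}(V_t\mid\mathcal G_t)=e_{\gamma_t}\big(\rho_{t+1}(V_{t+1}\mid\mathcal F_t)\mid\mathcal G_t\big)\le\rho_{t+1}(V_{t+1}\mid\mathcal G_t)\le V'_t.
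$$
By (8) and monotonicity, $\rho_t(V_t\mid\mathcal G_{t-1})\le\rho_t(V'_t\mid\mathcal G_{t-1})=V'_{t-1}$. For $t=2$ the claim reads $V_1\le V'_1$.

(b)⇒(c). The natural filtration $\tilde{\mathbb F}$ of $\tilde{\boldsymbol\xi}$ is contained in the natural filtration $\mathbb F$ of $\boldsymbol\xi$. Given a policy $\tilde x$, take $x$ from Proposition 1. Then
$$
\begin{aligned}
R(Z_x(\boldsymbol\xi);\mathbb F)&\le R(Z_{\tilde x}(\tilde{\boldsymbol\xi});\mathbb F)+H\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_\infty\\
&\le R(Z_{\tilde x}(\tilde{\boldsymbol\xi});\tilde{\mathbb F})+H\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_\infty.
\end{aligned} \tag{12}
$$
Take the infimum over $\tilde x$.

(c)⇒(d) is immediate.

(d)⇒(e). Replacing the label $\varepsilon$ by $0$ at stage $t$ turns a process with law $P^{0,\varepsilon}$ into an approximation with law $P^{0,0}$. So the left side of (9) exceeds the right side by at most $\omega(\varepsilon)$. Let $\varepsilon\downarrow0$.

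(e)⇒(a). Fix $t$, write $\rho=\rho_t$ and $\sigma=\rho_{t+1}$, and put
$$
A=\{\gamma:\sigma\in\mathcal A_\gamma\},\qquad B=\{\gamma:\rho\in\mathcal B_\gamma\}.
$$
By Lemma 2.4, these sets are closed in $[-\infty,\infty]$, and $\infty\in B$. Inequality (9) with $w=1$ gives
$$
\sigma(\lambda\mu_0+(1-\lambda)\mu_1)\ge\min\{\sigma(\mu_0),\sigma(\mu_1)\},
$$
so $-\infty\in A$.

Let $\gamma\in\mathbb R\setminus A$ and $\varepsilon>0$. By Proposition 2, inequality (10) fails for some $\mu_0,\mu_1,\lambda$ and some $a_i\le\sigma(\mu_i)$ with $|a_0-a_1|\le\varepsilon$. We may assume $a_0\ne a_1$, since otherwise we can lower $a_0$ slightly. Put
$$
c=e_\gamma\big(\lambda\delta_{a_0}+(1-\lambda)\delta_{a_1}\big),\qquad \nu=\lambda\delta_{a_0-c}+(1-\lambda)\delta_{a_1-c}.
$$
Then $\nu\ne\delta_0$ is supported by $[-\varepsilon,\varepsilon]$, and $e_\gamma(\nu)=0$.

Because $a_i\le\sigma(\mu_i)$, the left side of (11) is at most the left side of (9). Because $\sigma(\lambda\mu_0+(1-\lambda)\mu_1)<c$, the right side of (9) is at most the right side of (11). Thus $\nu$ is harmless. Proposition 3 now gives $\gamma\in B$.

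The nonempty closed sets $A$ and $B$ therefore cover $\mathbb R$, and hence the connected space $[-\infty,\infty]$. They must have a common point $\gamma_t$. ∎

**Corollary 1.** (i) *If the sequence is entropically separated, then $\gamma_2\le\dots\le\gamma_{T-1}$ and*
$$
\rho_2\le e_{\gamma_2}\le\rho_3\le e_{\gamma_3}\le\dots\le e_{\gamma_{T-1}}\le\rho_T.
$$
*In particular, $\sum_{t=3}^{T-1}|\rho_t(X)-e_{\gamma_t}(X)|\le\operatorname{ess\,sup}X-\operatorname{ess\,inf}X$ for every bounded $X$.*

(ii) *A sequence of coherent risk measures is entropically separated if and only if, for each $t=2,\dots,T-1$, either $\rho_{t+1}=\operatorname{ess\,sup}$, or $\rho_t=\mathbb E$ and $\rho_{t+1}$ is concave in the law.*

(iii) *Let $0<\beta\le1$ and $\rho_t(X)=\beta^t\rho(\beta^{-t}X)$, which describes a stationary recursion with discount factor $\beta$. This sequence is entropically separated if and only if $\rho\in\mathcal A_{\beta a}\cap\mathcal B_a$ for some $a\in[-\infty,\infty]$. For $\beta=1$ this means $\rho=e_a$.*

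*Proof.* Part (i) follows from Lemma 2.4(i) and a telescoping sum.

For (ii), recall that a convex risk measure satisfies $\rho\ge\mathbb E$. Indeed, the averages of $k$ equally spaced rotations of a bounded quantile function converge uniformly to its mean. Hence $\mathbb E\le\rho_t\le e_{\gamma_t}$, and so $\gamma_t\ge0$. If $\gamma_t=0$, then $\rho_t=\mathbb E$ and $\rho_{t+1}\in\mathcal A_0$. If $\gamma_t>0$, then
$$
\rho_{t+1}(X)=k^{-1}\rho_{t+1}(kX)\ge e_{k\gamma_t}(X)\to e_\infty(X)\qquad(k\to\infty).
$$
For the converse take $\gamma_t=\infty$ or $\gamma_t=0$.

For (iii), rescaling (5) and (6) shows that $\rho_t\in\mathcal B_\gamma$ exactly when $\rho\in\mathcal B_{\beta^t\gamma}$, and that $\rho_{t+1}\in\mathcal A_\gamma$ exactly when $\rho\in\mathcal A_{\beta^{t+1}\gamma}$. The last assertion follows from Lemma 2.4(i). ∎

**Example 2.** (i) Let $0\le\gamma_1\le\dots\le\gamma_T<\infty$, and let $\rho_t$ be a convex combination of measures $e_a$ with $a\in[\gamma_{t-1},\gamma_t]$. The class $\mathcal B_\gamma$ is closed under convex combinations. So is $\mathcal A_\gamma$ for $\gamma\ge0$, because $e_\gamma$ is then convex. Hence $\rho_t\in\mathcal A_{\gamma_{t-1}}\cap\mathcal B_{\gamma_t}$. Thus there are entropically separated sequences of convex risk measures in which no stage is entropic.

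(ii) An LPM can be nested by making its target equal to the risk itself. For $\kappa>0$ and $p\ge1$, let $\sigma(X)$ be the solution $\eta$ of
$$
\eta=\mathbb EX+\kappa\,\mathbb E(X-\eta)_+^p.
$$
This is the shortfall risk measure with loss function $\ell(z)=z+\kappa z_+^p$. We claim that $\sigma\notin\mathcal A_\gamma$ for every $\gamma>-\infty$, in line with the results on betweenness in [7].

Let $\mathcal N$ be the convex set of laws $\mu\in\mathcal M_0$ with $\int\ell\,d\mu=0$ and $\mu(\{0\})=0$. For finite $\gamma$ and $\mu\in\mathcal N$, implicit differentiation gives
$$
\lim_{\varepsilon\downarrow0}\varepsilon^{-1}u_\gamma\big(\sigma((1-\varepsilon)\mu+\varepsilon\delta_1)\big)=\frac{\ell(1)}{\int\ell'\,d\mu}.
$$
If $\sigma\in\mathcal A_\gamma$, this limit is concave on $\mathcal N$, which forces the positive affine function $\int\ell'\,d\mu$ to be constant. But for each $q\in(0,1)$ there is a two-point law in $\mathcal N$ with mass $q$ at $1$, and there the function equals $1+\kappa pq$. This proves the claim. Using $\sigma$ at a stage $t\ge3$ therefore destroys the estimate in Theorem 3.1(c), unless $\rho_{t-1}=\operatorname{ess\,inf}$.

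**Remark 1.** For compositions of entropic measures, the condition that the parameters be nondecreasing follows from [14]. For coherent distortion functionals, Corollary 1(ii) agrees with [13]. The case $\beta=1$ of Corollary 1(iii) is a version of the theorem in [16], and discounted recursions of this form are studied in [5]. The main new step is (e)⇒(a), which produces a separating entropic measure when neither stage is assumed to be an expected utility, homogeneous or smooth.

### 3.2. Stability under a general perturbation

The definition of a risk measure requires no continuity with respect to probabilities. Entropic separation on both sides supplies it. In this subsection we fix $\Gamma,b\in(0,\infty)$, and $C$ denotes constants that depend only on $\Gamma$ and $b$.

**Proposition 4.** *Let $-\Gamma\le\gamma\le\gamma'\le\Gamma$ and $\rho\in\mathcal A_\gamma\cap\mathcal B_{\gamma'}$. Put*
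$$
G(\mu)=u_\gamma(\rho(\mu))-\int u_{\gamma'}\,d\mu.
$$
*Then, for all laws $\mu,\nu$ on $[0,b]$,*
$$
|G(\mu)|\le C(\gamma'-\gamma),\qquad |G(\mu)-G(\nu)|\le C(\gamma'-\gamma)\,W(\mu,\nu).
$$

*Proof.* By rounding, it suffices to treat finitely supported laws. On $J=[-2,b+2]$ we have $0\le u_{\gamma'}-u_\gamma\le D:=C(\gamma'-\gamma)$. Since $e_\gamma\le\rho\le e_{\gamma'}$,
$$
\int u_\gamma\,d\mu\le u_\gamma(\rho(\mu))\le u_{\gamma'}(\rho(\mu))\le\int u_{\gamma'}\,d\mu.
$$
Hence $-D\le G\le0$ for laws on $J$. By (5), $G$ is concave. By (6), $G$ does not increase under a *fair splitting*, by which we mean replacing parts of atoms $\delta_z$ by laws with $e_{\gamma'}$-value $z$.

For distinct $z,z'\in[-1,b+1]$, let $k_{z,z'}$ be the law on $\{z',\,z-\operatorname{sgn}(z'-z)\}$ with $e_{\gamma'}$-value $z$. Put $k_{z,z}=\delta_z$. The derivative of $u_{\gamma'}$ lies between two positive constants on $J$, so $k_{z,z'}$ gives mass at least $(1+C|z-z'|)^{-1}$ to $z'$.

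Let $\pi$ be a coupling of laws $\mu,\nu$ on $[-1,b+1]$. Then $\nu^\pi=\int k_{z,z'}\,d\pi$ is a fair splitting of $\mu$, and
$$
\nu^\pi\ge\theta\nu,\qquad d_{TV}(\nu^\pi,\nu)\le C\int|z-z'|\,d\pi, \tag{13}
$$
where $\theta\in(0,1)$ depends only on $\Gamma$ and $b$.

Write $\nu^\pi=\theta\nu+(1-\theta)\zeta$ with a law $\zeta$ on $J$. For $\varepsilon\in[0,1]$ put
$$
\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\nu,\qquad w=\frac{\varepsilon}{\theta+\varepsilon(1-\theta)},\qquad w'=(1-\theta)w\le\frac\varepsilon\theta.
$$
The law $(1-w)\mu+w\nu^\pi$ is a fair splitting of $\mu$ and equals $(1-w')\mu_\varepsilon+w'\zeta$. Therefore $G(\mu)\ge G(\mu_\varepsilon)-\varepsilon D/\theta$. Concavity also gives $G(\mu_\varepsilon)\ge G(\mu)-\varepsilon D$.

Two laws at total variation distance $\varepsilon$ both have the form $\mu_\varepsilon$, with a common $\mu$. So $G$ is $(2D/\theta)$-Lipschitz in $d_{TV}$ for laws on $[-1,b+1]$.

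Finally, let $\mu,\nu$ be laws on $[0,b]$ and let $\pi$ be an optimal coupling. Then $\nu^\pi$ is supported by $[-1,b+1]$, and (13) yields
$$
G(\nu)\le G(\nu^\pi)+CD\,W(\mu,\nu)\le G(\mu)+CD\,W(\mu,\nu).
$$
Exchanging $\mu$ and $\nu$ completes the proof. ∎

**Theorem 3.2.** *Suppose that $\rho_t\in\mathcal A_{\gamma_{t-1}}\cap\mathcal B_{\gamma_t}$ for $t=2,\dots,T$, where $-\Gamma\le\gamma_1\le\dots\le\gamma_T\le\Gamma$. There is a constant $L=L(\Gamma,b)$, independent of $T$, with the following property. If the total costs of a program lie in an interval of length $b$, then*
$$
|v(P)-v(Q)|\le L\,d_{TV}(P,Q)
$$
*for all laws $P,Q$ on $\Xi$. Moreover, for every process $\boldsymbol\xi$ and every approximation $\tilde{\boldsymbol\xi}$,*
$$
v(\boldsymbol\xi)\le v(\tilde{\boldsymbol\xi})+LH\,\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|.
$$

*Proof.* We may assume that all costs lie in $[0,b]$. Let $G_t$ be the functional of Proposition 4 for $\rho_t$, and put $\Delta_t=\gamma_t-\gamma_{t-1}$. Then $\sum_t\Delta_t\le2\Gamma$. For $U_t=u_{\gamma_t}(V_t)$, recursion (2) becomes
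$$
U_{t-1}=\mathbb E[U_t\mid\mathcal F_{t-1}]+G_t\big(\mathcal L(V_t\mid\mathcal F_{t-1})\big). \tag{14}
$$

Consider first two costs $Z,Z'$ and one filtration. By Proposition 4 and (14),
$$
\mathbb E|U_{t-1}-U'_{t-1}|\le(1+C\Delta_t)\,\mathbb E|U_t-U'_t|.
$$
The product of these factors is at most $e^{2C\Gamma}$. Hence $|R(Z;\mathbb F)-R(Z';\mathbb F)|\le L\,\mathbb E|Z-Z'|$. Using this in the first line of (12) proves the second assertion.

For the first assertion, let $L_t$ be the best Lipschitz constant of the composition of $\rho_{t+1},\dots,\rho_T$ with respect to $d_{TV}$, uniformly over Borel costs in $[0,b]$. Put $L_T=0$. Fix $Z,P,Q$, and let $\delta=d_{TV}(P,Q)$.

Choose everywhere defined transition kernels of $P$ and $Q$. They determine laws $P_h,Q_h$ of the future after each history $h$, and functions $V^P_t,V^Q_t$ on $\Xi^t$. Let $\mu_t^P$ and $\mu_t^Q$ be the laws of these functions under the respective kernels, given $\xi^{t-1}$. Denoting the marginals on $\Xi^t$ by $P^t$ and $Q^t$, we have
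$$
\mathbb E_P\,d_{TV}(P_{\xi^t},Q_{\xi^t})=d_{TV}\big(P,\,P^t(dh)Q_h\big)\le d_{TV}(P,Q)+d_{TV}(Q^t,P^t)\le2\delta.
$$
It follows that
$$
\mathbb E_P\,W(\mu^P_t,\mu^Q_t)\le\mathbb E_P|V_t^P-V_t^Q|+2b\delta\le2(L_t+b)\delta.
$$
By (14),
$$
u_{\gamma_1}(R^P(Z))=\mathbb E_Pu_{\gamma_T}(Z)+\sum_{t=2}^T\mathbb E_PG_t(\mu_t^P),
$$
and the same identity holds for $Q$. Subtract the two identities. Changing the measure in the expectations costs at most $C\delta$, because $|G_t|\le C\Delta_t$. Changing the argument of $G_t$ costs at most $C\Delta_t(L_t+b)\delta$. Thus $L_1\le C(1+\sum_{t>1}\Delta_tL_t)$.

The same argument applies from any stage $j$. It gives $L_j\le CN_j$, where $N_j=1+\sum_{t>j}\Delta_tL_t$. Since $N_T=1$ and $N_{j-1}\le(1+C\Delta_j)N_j$, we obtain $L_1\le Ce^{2C\Gamma}$. This bound is uniform over policies, so it passes to the optimal values. ∎

**Remark 2.** The constant in the nested distance estimate of [19] is a product of one factor for each stage. Passing from total variation to its adapted version can cost a further factor linear in the horizon [1]. Theorem 3.2 avoids both losses for the sequences it covers, because the errors in (14) are controlled by the increments of a monotone sequence. The constant $H$ of Proposition 1 may still depend on $T$.

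## 4. Stability of model (4)

In this section we impose the following assumption. It holds for the average value-at-risk and for the risk measures of Example 2.

**Assumption 4.1.** Each $\rho_t$ is weakly continuous on the laws supported by any fixed compact interval.

We record two consequences. First, on a finite set of paths the map $P\mapsto R^P(Z)$ is continuous. Indeed, at nodes of positive limiting probability the transition probabilities converge, and successors of limiting probability zero have vanishing weight. Backward induction then applies.

Second, let $Z^k\to Z$ in probability with a uniform bound. Let the $\sigma$-fields $\mathcal G_t^k$ be nondecreasing in $k$ and generate $\mathcal F_t$. Then
$$
R(Z^k;\mathbb G^k)\to R(Z;\mathbb F). \tag{15}
$$
To see this, suppose that $V_t^k\to V_t$ in $L_1$. The Wasserstein distance between $\mathcal L(V_t^k\mid\mathcal G_{t-1}^k)$ and $\mathcal L(V_t\mid\mathcal G_{t-1}^k)$ then tends to zero in $L_1$. By martingale convergence, the latter law converges weakly to $\mathcal L(V_t\mid\mathcal F_{t-1})$ almost surely. Hence $V^k_{t-1}\to V_{t-1}$ in $L_1$, and (15) follows by induction.

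The next proposition has risk-neutral precedents in stochastic control [22].

**Proposition 5.** *Under Assumption 4.1, the infimum in (3) may be restricted to continuous policies. If the sequence is also entropically separated, then $P\mapsto R^P(Z)$ is weakly upper semicontinuous for every continuous $Z$ on $\Xi$.*

*Proof.* Fix $P$ and a policy $x$. Choose continuous maps $y_t^k$ on $\Xi^t$ that converge to $x_t$ $P$-almost surely. Put $x_1^k=x_1$, and let $x_t^k$ be the projection of $y_t^k$ onto $X_t(x_{t-1}^k,\xi_t)$. By the joint continuity noted in the proof of Proposition 1, the $x^k$ are continuous policies and converge to $x$ almost surely. Then (15) gives $R^P(Z_{x^k})\to R^P(Z_x)$.

For the second assertion, choose refining finite partitions of each $\Xi_t$ whose mesh tends to zero and whose cells have $P$-null boundaries. Suitably shifted dyadic grids will do. Let $f^k$ send each coordinate to a fixed point of its cell, and put $\omega_k=\sup|Z-Z\circ f^k|$. Then $\omega_k\to0$. By Theorem 3.1(b), every law $Q$ satisfies
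$$
R^Q(Z)\le R^{Q\circ(f^k)^{-1}}(Z)+\omega_k.
$$
If $Q_j\to P$ weakly, their images under $f^k$ converge on a finite set of paths. Therefore
$$
\limsup_jR^{Q_j}(Z)\le R^{P\circ(f^k)^{-1}}(Z)+\omega_k.
$$
By (15), the right side tends to $R^P(Z)$ as $k\to\infty$. ∎

Let $B_r(P)=\{Q:W(P,Q)\le r\}$ be the ordinary Wasserstein ball of laws on $\Xi$.

**Theorem 4.1.** *Under Assumption 4.1, the sequence $\rho_2,\dots,\rho_T$ is entropically separated if and only if*
$$
\lim_{r\downarrow0}\hat v(B_r(P))=v(P)
$$
*for every program and every law $P$ on $\Xi$.*

*Proof.* We always have $\hat v(B_r(P))\ge v(P)$. If the sequence is entropically separated, Proposition 5 gives
$$
\limsup_{r\downarrow0}\ \sup_{Q\in B_r(P)}R^Q(Z_x)\le R^P(Z_x)
$$
for each continuous policy $x$. The infimum of the right side over these policies is $v(P)$.

If the sequence is not entropically separated, some instance of (9) fails by a positive amount $c$. For the evaluation program and $0<r<1$ we have $P^{0,r}\in B_r(P^{0,0})$. Hence
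$$
\hat v(B_r(P^{0,0}))\ge v(P^{0,r})=v(P^{0,0})+c.\qquad∎
$$

**Theorem 4.2.** *Let $\rho_2,\dots,\rho_T$ be convex and satisfy Assumption 4.1. The following are equivalent.*

(a) *For every program and every nonempty, convex, weakly compact ambiguity set $\mathcal P$,*
$$
\hat v(\mathcal P)=\sup_{P\in\mathcal P}v(P).
$$

(b) *The sequence is entropically separated, and $\rho_2$ is quasi-concave in the law.*

*In this case the supremum in (a) is attained.*

*Proof.* (b)⇒(a). We first show that $P\mapsto R^P(Z)$ is quasi-concave. Realize $P=\lambda P_0+(1-\lambda)P_1$ by drawing a label in $\{0,1\}$ and then a path from the corresponding law. By Theorem 3.1(b), revealing the label at stage 2 does not increase the risk. Let $\mu_i$ be the law of $V_2$ in recursion (2) under $P_i$. Then
$$
R^P(Z)\ge\rho_2\big(\lambda\mu_0+(1-\lambda)\mu_1\big)\ge\min\{R^{P_0}(Z),R^{P_1}(Z)\}.
$$

The continuous policies form a convex set $\mathcal X_c$, on which $x\mapsto R^P(Z_x)$ is convex and continuous in the uniform norm. For $x\in\mathcal X_c$, the map $P\mapsto R^P(Z_x)$ is quasi-concave, and it is upper semicontinuous by Proposition 5. Since $\mathcal P$ is convex and compact, these are the hypotheses of Sion's minimax theorem [21]. Together with Proposition 5, it yields
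$$
\hat v(\mathcal P)\le\inf_{x\in\mathcal X_c}\max_{P\in\mathcal P}R^P(Z_x)=\max_{P\in\mathcal P}\inf_{x\in\mathcal X_c}R^P(Z_x)=\max_{P\in\mathcal P}v(P)\le\hat v(\mathcal P).
$$

(a)⇒(b). We claim that $P\mapsto R^P(\xi_T)$ is quasi-concave on finitely supported laws of scalar processes. Suppose it is not. By continuity, after shortening a segment on which quasi-concavity fails, we find laws $P_s=(1-s)P_0+sP_1$ and a number $c$ such that
$$
R^{P_0}(\xi_T)=R^{P_1}(\xi_T)=c,\qquad R^{P_s}(\xi_T)<c\quad(0<s<1).
$$
Append to the last observation a coordinate $\eta$ that equals $-1$ under $P_0$ and $1$ under $P_1$. Let $\mathcal P=\{P'_s:0\le s\le 1\}$ be the segment between the extended laws. Consider the program with
$$
x_1=(1,y),\quad y\in[-1,1],\qquad x_t=x_{t-1},\qquad\text{total cost }\xi_T+\eta y.
$$
The two endpoints give $\hat v(\mathcal P)\ge\inf_y(c+|y|)=c$. On the other hand, $v(P'_0)=v(P'_1)=c-1$, and the choice $y=0$ shows that $v(P'_s)<c$ for $0<s<1$. The function $s\mapsto v(P_s')$ is upper semicontinuous, being an infimum of continuous functions. Its supremum is therefore smaller than $c$, contrary to (a). This proves the claim.

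Applied to processes with $\xi_2=\dots=\xi_T$, the claim shows that $\rho_2$ is quasi-concave in the law. Next apply it to the laws $P^{0,1/2}$ and $P^{1/2,0}$ of Section 3.1. Each has risk equal to the left side of (9). In their equal mixture, both nodes $0$ and $1/2$ have mass $w/2$ and conditional law $\lambda\mu_0+(1-\lambda)\mu_1$. The risk of the mixture is thus the right side of (9). Hence (9) holds, and Theorem 3.1 gives entropic separation. ∎

**Remark 3.** (i) Let $P_N$ be the empirical law of $N$ sample paths from $P$, and suppose that $W(P_N,P)\le r_N\to0$. Then $P\in B_{r_N}(P_N)\subset B_{2r_N}(P)$. Under Assumption 4.1 and entropic separation, Theorem 4.1 gives $\hat v(B_{r_N}(P_N))\to v(P)$. No scenario tree and no regularity of conditional distributions are needed. By contrast, the rounded process of Example 1(ii) has value $\alpha^{T-2}$, while every Wasserstein ball of positive radius around it has robust value $1$ on $\Xi_2=\dots=\Xi_T=[0,1]$.

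(ii) The total variation estimate in the proof of Theorem 3.2 holds for each policy. Under the hypotheses of that theorem, $|\hat v(\mathcal P)-\hat v(\mathcal Q)|$ is therefore at most $L$ times the Hausdorff distance between $\mathcal P$ and $\mathcal Q$ in $d_{TV}$. This is a counterpart of [11, Theorem 4.1] for model (4).

## 5. Conclusions

For compositions of law invariant monetary risk measures, information monotonicity is equivalent to entropic separation. For programs with bounded data, this condition identifies the nested objectives for which calm modifications give an upper bound on the true optimal value without a filtration distance. It thereby answers, for this class of objectives and this estimate, the question about other multi-period risk measures raised in [11]. Under weak continuity, the condition also characterizes convergence of Wasserstein robust values. With convexity in addition, it and quasi-concavity of $\rho_2$ characterize the minimax equality.

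The classification has a direct consequence for modeling. If only coherent risk measures other than the essential supremum are used, every stage except the last must be risk-neutral. Risk aversion at all stages is possible with convex measures that interlace a nondecreasing sequence of entropic ones.

We have not treated unbounded data or one-step risk measures that depend on the history. Rates of convergence in Theorem 4.1 also remain to be studied.
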